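\documentclass{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}[theo]{Fact}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{obs}[theo]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tOh}{\widetilde{\mathcal{O}}}
\newcommand{\kl}{\mathsf{D_{KL}}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Efficient Nearly Sample-optimal Learning of Walk-summable\\ Gaussian Graphical Models on Arbitrary Graphs}
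\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gayen, Kale and Sen showed that an $n$-variate Gaussian tree model can be learned efficiently to KL error $\eps$ from $\tOh(n/\eps)$ samples, with no assumption on its parameters. An arbitrary Gaussian needs about $n$ times as many. We show that this saving extends to all walk-summable models, a class that contains trees, Gaussian free fields, and attractive and diagonally dominant models. A walk-summable model on an unknown graph with $s$ edges can be learned in polynomial time from $\tOh((n+s)/\eps)$ samples. This is optimal up to logarithmic factors for every graph. The bound does not depend on the condition number, the weakest edge, the maximum degree or the treewidth.

The result follows from an oracle inequality that holds for every Gaussian $P$, starting from polylogarithmically many samples. With $m$ samples, our estimate has KL error at most $(1+\gamma)\kl(P\|Q)+\tOh((n+s)/(\gamma m))$ for every walk-summable $Q$ with $s$ edges, provided that $\gamma^2m$ is at least polylogarithmic. The algorithm is a graphical lasso that repeatedly relearns the coordinates in which it applies its penalty.

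In the realizable case we also output an $\eps$-approximate graph with $(n+s)n^{o(1)}$ edges. Finally, we show that the KL divergence between two sparse walk-summable models is controlled linearly by their four-variable marginals.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian graphical model is a distribution $P=N(\mu,\Sigma)$ on $\R^n$, viewed through its precision matrix $\Theta=\Sigma^{-1}$. Its graph has an edge $\{i,j\}$ whenever $\Theta_{ij}\neq0$, and we write $s(P)$ for the number of edges. Such a model has $\Oh(n+s(P))$ parameters, so one hopes to learn it from about that many samples instead of $n^2$.

For trees this hope is realized by the Chow--Liu algorithm~\cite{CL}. Gayen, Kale and Sen~\cite{GKS}, and independently Wang et al.~\cite{WGTAB}, proved that $\tOh(n/\eps)$ samples give KL error $\eps$. Their guarantee allows edges to be arbitrarily weak or nearly deterministic. For general sparse graphs, a nearly linear number of samples suffices in total variation if running time is ignored~\cite{DMR}. The efficient methods, however, assume either a well-conditioned $\Theta$ or a lower bound on the partial correlations $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ of the edges. Even for a Gaussian free field on an unknown weighted cubic graph, the best unconditional polynomial-time bound that we know of is the $\Oh(n^2/\eps)$ of the empirical covariance.

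One cycle already shows the difficulty. Take a path with $2r+1$ vertices and unit weights, and join its ends by an edge of weight $1/(2r)$. Let $\Theta$ be the Laplacian, with $1$ added to the middle diagonal entry. The extra edge has partial correlation about $1/n$, so about $n^2$ samples are needed before it stands out in the inverse empirical covariance. Yet the two ends have correlation $1/3$ given the middle vertex, so every model on the path has constant KL error. In a large graph there can be many such edges, at many scales.

We solve the problem for \emph{walk-summable} models~\cite{MJW}. These are the models whose precision matrix remains positive semi-definite when every off-diagonal entry $\Theta_{ij}$ is replaced by $-|\Theta_{ij}|$. The class contains all tree models, all attractive ($\mathrm{MTP}_2$) models and all diagonally dominant models. It places no restriction on the graph.

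\subsection{Our results}

We begin with the non-realizable setting, in which nothing is assumed about the unknown Gaussian.

\begin{theo}\label{theo:main}
There are an absolute constant $c$ and a randomized polynomial-time algorithm with the following guarantee. Let $P$ be any $n$-variate Gaussian, let $\delta\in(0,1/2)$, and let
\[
m\ge \Lambda:=c\,(\log n)^c\log^2(m/\delta).
\]
Given $\delta$ and $m$ samples from $P$, the algorithm outputs a walk-summable Gaussian $\wh P$. With probability at least $1-\delta$, for every walk-summable Gaussian $Q$ and every $\gamma\in[\sqrt{\Lambda/m},1]$,
\[
\kl(P\|\wh P)\le(1+\gamma)\,\kl(P\|Q)+\frac{\Lambda\,(n+s(Q))}{\gamma m}.
\]
\end{theo}

The algorithm is not told $\gamma$ or the number of edges, and $m$ may be far smaller than $n$. Taking $Q=P$ and $\gamma=1$ gives the realizable case.

\begin{coro}\label{coro:real}
Every walk-summable Gaussian $P$ with at most $s$ edges can be learned in polynomial time to error $\kl(P\|\wh P)\le\eps$, for $\eps\in(0,1)$, from $\tOh((n+s)/\eps)$ samples. The graph need not be known.
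\end{coro}

A standard packing argument, as in~\cite{DMR}, shows that this is tight up to logarithmic factors, graph by graph.

\begin{obs}\label{obs:lb}
Let $n$ be large and $\eps$ be below a small constant. For every graph with $n$ vertices and $s$ edges, learning an attractive Gaussian on that known graph to KL error $\eps$ with probability $9/10$ requires $\Omega((n+s)/\eps)$ samples.
\end{obs}

The estimate $\wh P$ need not be sparse. Our next result is the analogue of the $\eps$-approximate tree of~\cite{GKS}. Throughout, $n^{o(1)}$ stands for $\exp(\Oh(\sqrt{\log n\log\log n}))$.

\begin{theo}\label{theo:structure}
Let $P$ be a walk-summable Gaussian with at most $s$ edges, and let $\eps\in(0,1)$. Given $s,\eps,\delta$ and $\tOh((n+s)/\eps)$ samples, a polynomial-time algorithm outputs a Gaussian $P'$ with at most $(n+s)n^{o(1)}$ edges such that $\kl(P\|P')\le\eps$ with probability at least $1-\delta$.
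\end{theo}

The analysis of Chow--Liu rests on the fact that accuracy $\eps/n$ on small sets of variables gives accuracy $\eps$ overall. This survives on arbitrary graphs. Let $P_A$ denote the marginal of $P$ on $A\subseteq[n]$.

\begin{theo}\label{theo:local}
Let $P$ and $Q$ be zero-mean Gaussians with at most $s$ edges each, on possibly different graphs. If $P$ is walk-summable, then
\[
\min\{1,\kl(P\|Q)\}\le(n+s)\,n^{o(1)}\max_{|A|\le4}\kl(P_A\|Q_A).
\]
\end{theo}

We have not optimized the exponent $c$. The value given by our proof is large, and we make no claim about practical performance.

\subsection{Additional related works}

The closest work is by Kelner, Koehler, Meka and Moitra~\cite{KKMM}. They recover the graph of an attractive or walk-summable model in polynomial time with no condition number bound; see also~\cite{ATHW}. If every edge has partial correlation at least $\kappa$ and the degree is at most $d$, they need $\tOh(d/\kappa^2)$ and $\tOh(d/\kappa^4)$ samples respectively. In the example above both bounds are at least of order $n^2$.

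Soloff, Guntuboyina and Jordan~\cite{SGJ} study the maximum likelihood estimator over attractive models. When correlations are bounded away from $1$, they prove KL error $\Oh(n\sqrt{\log n/m})$. They also show that this estimator does not adapt to sparsity: in high dimension its symmetrized KL error is $\Omega(n/\sqrt m)$ even for diagonal $\Theta$. Theorem~\ref{theo:main} gives the adaptive rate $\tOh((n+s)/m)$. It also gives $\tOh(n/\sqrt m)$ for every dense walk-summable $P$, by taking for $Q$ a spectral sparsifier~\cite{BSS} with about $n\sqrt m$ edges. Spectral sparsification of attractive estimates is studied in~\cite{EAR}.

The graphical lasso attains the rate $(n+s)\log n/m$ when the eigenvalues of $\Theta$ are bounded above and below~\cite{RBLZ}. We take the idea of penalizing in sparsity-preserving coordinates from Kelner, Koehler, Meka and Rohatgi~\cite{KKMR}. They construct such coordinates for sparse regression on a known graph of small treewidth. They also show that every graph of large treewidth carries a Gaussian on which the preconditioned Lasso fails. For discrete trees, finite-sample guarantees for Chow--Liu appear in~\cite{BGPTV,DP21}. Theorem~\ref{theo:local} is in the spirit of the subadditivity inequalities of Daskalakis and Pan~\cite{DP17}, which cover two models on the same directed graph or on two different trees.

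\paragraph{Deviation from~\cite{GKS}.}
The proof in~\cite{GKS} exchanges edges between two spanning trees and writes each exchange in terms of conditional mutual informations. It needs the likelihood to be a sum of edge weights, which fails on graphs with cycles. We use a different property of trees: their precision matrices are sums of squares of linear forms in two variables. This property characterizes walk-summability.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:overview} describes the algorithm. Section~\ref{sec:codes} constructs the coordinate systems. Section~\ref{sec:learning} proves Theorem~\ref{theo:main} and Observation~\ref{obs:lb}. Section~\ref{sec:structure} proves Theorems~\ref{theo:structure} and~\ref{theo:local}.

\section{Preliminaries}\label{sec:prelim}

We assume that $n\ge3$ and that all Gaussian models are non-degenerate. Running times are expected times in exact real arithmetic, with eigendecomposition as a primitive. A vector is \emph{$k$-sparse} if it has at most $k$ nonzero entries, and a matrix is \emph{$k$-row-sparse} if all its rows are $k$-sparse. The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. For $G\succeq0$ we put $\|v\|_G^2=v^\top Gv$. The columns of $R$ are written $r_\alpha$, and $R_H$ consists of the columns indexed by $H$; similarly for other letters.

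\begin{defi}[Walk-summable matrices]
$\cW$ is the convex cone of positive definite matrices of the form $\sum_e v_ev_e^\top$ in which every $v_e$ is $2$-sparse.
\end{defi}

This agrees with the definition in the introduction, by the characterization of matrices of factor width two~\cite{BCPT}. It is the class of~\cite{MJW} together with its positive definite boundary points.

For precision matrices $A,B$, let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A^{-1}B$. We write
\begin{equation}\label{eq:kl}
\D(A\|B):=\kl\big(N(0,A^{-1})\,\|\,N(0,B^{-1})\big)=\frac12\sum_i(\mu_i-1-\log\mu_i)\ \ge\ \sum_i\frac{(\mu_i-1)^2}{4\max\{1,\mu_i\}}.
\end{equation}

\begin{fact}\label{fact:kl}
Let $d=\D(A\|B)$.
\begin{enumerate}
\item[(i)] At most $16d$ of the $\mu_i$ are below $1/2$, and $\sum_i\big(\frac{\mu_i-1}{\mu_i+1}\big)^2\le4d$.
\item[(ii)] If $0\preceq W\preceq bA^{-1}$, then $\tr(BW)\le2\tr(AW)+16bd$.
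\item[(iii)] If $0\preceq W\preceq bB$ and $W$ has rank at most $r$, then $\tr(A^{-1}W)\le b(2r+16d)$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (i) follows from \eqref{eq:kl}, as does $\sum_{\mu_i>2}\mu_i\le16d$. Hence each of $A^{-1/2}BA^{-1/2}$ and $B^{1/2}A^{-1}B^{1/2}$ is at most $2I$ plus a positive semi-definite matrix of trace at most $16d$. This gives (ii) and (iii).
\end{proof}

\begin{fact}[{\cite[Section 4.7]{Ver}}]\label{fact:conc}
Let $S$ be the empirical covariance of $m'$ samples from $N(0,\Sigma)$. Fix a subspace $V$ of dimension at most $2$, and let $\zeta\le1/2$. If $m'\ge c_0\zeta^{-2}\log(2/\delta')$ for an absolute constant $c_0$, then with probability at least $1-\delta'$,
\[
|v^\top(S-\Sigma)v'|\le\zeta\|v\|_\Sigma\|v'\|_\Sigma\qquad\text{for all }v,v'\in V.
\]
\end{fact}

\begin{lem}\label{lem:overlap}
Let $M\in\cW$, let $R$ be $k$-row-sparse, and put $\Omega=R^\top MR$. For all nonnegative vectors $a,b$,
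\[
\sum_{\alpha,\beta}|\Omega_{\alpha\beta}|a_\alpha b_\beta\le2k\Big(\sum_\alpha\Omega_{\alpha\alpha}a_\alpha^2\Big)^{1/2}\Big(\sum_\beta\Omega_{\beta\beta}b_\beta^2\Big)^{1/2}.
\]
In particular, $\Omega\preceq2k\operatorname{diag}(\Omega)$.
\end{lem}

\begin{proof}
We have $\Omega=\sum_eu_eu_e^\top$, where $u_e=R^\top v_e$ is $2k$-sparse. Thus $(\sum_\alpha|u_{e\alpha}|a_\alpha)^2\le2k\sum_\alpha u_{e\alpha}^2a_\alpha^2$, and likewise for $b$. Now apply Cauchy--Schwarz to the sum over $e$.
\end{proof}

\begin{defi}[Code, energy and excess]
A \emph{$k$-code} is a pair $(R,Z)$ of $n\times N$ matrices such that $RZ^\top=I$ and $R$ is $k$-row-sparse. We discard indices with $r_\alpha=0$, so $N\le nk$. The \emph{$M$-energy} of a column is $\|r_\alpha\|_M^2$. The \emph{excess} $\exc_M(R)$ is the sum of those $M$-energies that are larger than $4$.
\end{defi}

\section{Overview of our results}\label{sec:overview}

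\paragraph{Learning with a given code.}
A code writes $X\sim P$ as $X=R\xi$, with features $\xi=Z^\top X$. If $M$ has $s$ edges, then $R^\top MR$ has at most $k^2(n+2s)$ nonzero entries, so it is natural to penalize $\|R^\top MR\|_1$. Two further properties are needed for a fast rate. The features should have bounded variance, which controls the noise. The columns of $R$ should have bounded energy, which controls the bias of the penalty. The first property can be checked from samples. The second involves the unknown model, so Lemma~\ref{lem:fit} allows it to fail and charges for the failure through the excess.

\paragraph{Finding a first code.}
Lemma~\ref{lem:code} encodes any $n$ vectors sparsely, in such a way that nearly parallel vectors receive nearly parallel encodings. Applied to the sample, it gives features of bounded variance. Since a walk-summable energy is a sum over pairs of variables, the columns have total energy $\tOh(n)$ in the realizable case. The energy is therefore right on average, but individual columns can have far too much.

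\paragraph{Improving the code.}
For a \emph{known} $B\in\cW$, Lemma~\ref{lem:frame} gives a code with both properties relative to $B$. We apply it to the current estimate. With $m\ll n$ this estimate need not be a spectral approximation of $\Theta$. The same index can then have both large variance and large energy, and rescaling it would multiply the two errors. Instead, we remove the features of large variance and encode their combined contribution to $X$ afresh. Lemma~\ref{lem:recode} shows that the resulting excess is \emph{linear} in the current KL error. As a result, the error contracts in each round until it reaches the stated rate.

Algorithm~\ref{alg:main} gives the procedure for zero-mean $P$. It uses $\tau=c_1\sqrt{\log m\cdot\log(nm/\delta)/m}$, where $c_1$ is a large absolute constant.

\begin{algorithm}[ht]
\caption{Graphical lasso with relearned coordinates}\label{alg:main}
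Put $t_*=\lceil\log m\rceil$, and split the samples into $3t_*$ batches of size $\lfloor m/(3t_*)\rfloor$\;
\For{$t=1,\dots,t_*$}{
Let $S_1,S_2,S_3$ be the empirical covariances of three unused batches\;
\eIf{$t=1$}{let $F,\wt F$ have no columns, and put $T\gets I$\;}{
$(F,\wt F)\gets$ the code of Lemma~\ref{lem:frame} for $B=M_{t-1}$\;
$H\gets\{\alpha:\wt f_\alpha^\top S_1\wt f_\alpha>8\}$ and $T\gets F_H\wt F_H^\top$\;}
$(\Phi,Y)\gets$ the matrices of Lemma~\ref{lem:code} for $G=TS_2T^\top$ and $U=[n]$\;
$R\gets[\,F_{H^c},\ \Phi\,]$ and $Z\gets[\,\wt F_{H^c},\ T^\top Y\,]$\;
$M_t\gets\arg\min_{M\in\cW}\ \tr(S_3M)-\log\det M+2\tau\|R^\top MR\|_1$\;
}
\Return $N(0,M_{t_*}^{-1})$\;
\end{algorithm}

\paragraph{Structure learning.}
The features above may involve all the variables. To output a sparse graph, we construct a second code whose features are sparse as well (Lemma~\ref{lem:localcode}). This costs a factor $n^{o(1)}$ in the number of edges and uses no further samples. The same code proves Theorem~\ref{theo:local}.

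\section{Proofs of the coding lemmas}\label{sec:codes}

\subsection{A sparse partition of unity}

The next lemma is a sparse variant of the gentle partitions of unity of Lee and Naor~\cite{LN}. We construct it with the exponential shifts of Miller, Peng and Xu~\cite{MPX}.

\begin{lem}\label{lem:pou}
Let $(V,d)$ be a metric space with at most $n+1$ points, and let $\emptyset\ne A\subseteq V$. Let $d_1(x)\le d_2(x)$ be the distances from $x$ to its nearest and second nearest points in $A$, with $d_2=\infty$ if $|A|=1$. For some $b=\Oh(\log n)$ depending only on $n$, we can efficiently find probability vectors $\psi(x)\in\R^A$, $x\in V$, such that
\begin{enumerate}
\item[(i)] $\psi(x)$ is $b$-sparse;
\item[(ii)] $\psi_u(x)>0$ implies $d(x,u)\le2d_1(x)$;
\item[(iii)] $\|\psi(x)-\psi(x')\|_1\le64b^2\,d(x,x')/d_2(x)$.
\end{enumerate}
\end{lem}

\begin{proof}
The case $|A|=1$ is trivial. Otherwise, draw independent exponential variables $E_u$ of mean $1$ for $u\in A$. For $x\in A$ let $\psi(x)$ be the point mass at $x$. For $x\notin A$ put
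\[
g_u(x)=E_u-b\log_2d(x,u),\qquad w_u(x)=\big(1+g_u(x)-\max_vg_v(x)\big)_+,\qquad\psi(x)=\frac{w(x)}{\|w(x)\|_1}.
\]
Note that $\|w(x)\|_1\ge1$.

Fix $x\notin A$ and suppose $|A|>b$. Condition on the $(b+1)$-st largest score $g$ and on which $b$ scores exceed it. These $b$ scores are then independent, and by memorylessness each exceeds $g+1$ with probability at least $1/e$. If any of them does, $w(x)$ is $b$-sparse. So for a suitable $b=\Oh(\log n)$, with probability at least $1/2$, both (i) and $\max_uE_u\le b-1$ hold. We resample until they do.

If $w_u(x)>0$, comparing $u$ with the point nearest to $x$ gives $b\log_2(d(x,u)/d_1(x))<1+E_u\le b$. This proves (ii).

For (iii), let $r=d_2(x)$ and $h=d(x,x')$. The bound is trivial if $h\ge r/20$, so assume $h<r/20$. If $d_1(x)\le r/4$, then (ii) forces both $\psi(x)$ and $\psi(x')$ to be the point mass at the point nearest to $x$. Otherwise all distances from $x$ and $x'$ to $A$ exceed $r/5$. Between $x$ and $x'$, each score then changes by at most $8bh/r$, and each $w_u$ by at most $16bh/r$. At most $2b$ coordinates change, and normalizing at most doubles the $\ell_1$ distance.
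\end{proof}

\subsection{Sparse Lipschitz encoding of vectors}

\begin{lem}\label{lem:code}
There is $k_0=\Oh(\log^3n)$ for which the following holds. Given an $n\times n$ matrix $G\succeq0$ and $U\subseteq[n]$, we can efficiently find matrices $\Phi,Y$ with $n$ rows and at most $nk_0$ columns such that
\begin{enumerate}
\item[(i)] $\Phi$ is $k_0$-row-sparse, and every column $y_\alpha$ is $2$-sparse, is supported in $U$, and has $\|y_\alpha\|_G=1$;
\item[(ii)] for $i\in U$, the vector $e_i-Y\Phi^\top e_i$ is $2$-sparse, is supported in $U$, and lies in the kernel of $G$;
\item[(iii)] $\|\Phi^\top v\|_1\le k_0\|v\|_G$ for every $2$-sparse $v\in\R^n$.
\end{enumerate}
Consequently,
\begin{equation}\label{eq:total}
\tr(\Phi^\top M\Phi)\le k_0^2\tr(MG)\qquad\text{for every }M\in\cW.
\end{equation}
\end{lem}

\begin{proof}
Put $x_i=G^{1/2}e_i$ and $\ell_i=\R x_i$. Let $V$ consist of the subspaces $\ell_i$ and the zero subspace $\mathbf 0$. Give $V$ the metric $d(\ell,\ell')=\|\Pi_\ell-\Pi_{\ell'}\|_{\mathrm{op}}\le1$, where $\Pi_\ell$ is the orthogonal projection onto $\ell$. For two lines this is the sine of their angle. In all cases,
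\begin{equation}\label{eq:sine}
d(\ell,\ell')\|x\|\le\|x-x'\|\qquad\text{for }x\in\ell,\ x'\in\ell'.
\end{equation}

\emph{A hierarchy with logarithmically many levels.} Let $A_0=\{\ell_i:i\in U\}\cup\{\mathbf0\}$. Given $A_j\ne\{\mathbf0\}$, join every $u\in A_j\setminus\{\mathbf0\}$ to a nearest other point of $A_j$. Each component of this graph has at most one cycle, so we can $3$-color it. Obtain $A_{j+1}$ by deleting the largest color class of $A_j\setminus\{\mathbf0\}$. Every deleted point keeps its chosen neighbor, and $A_J=\{\mathbf0\}$ for some $J=\Oh(\log n)$.

Let $\psi^j,d_1^j,d_2^j$ be given by Lemma~\ref{lem:pou} for $A_j$. The point of $A_j$ nearest to $\ell$ either survives or has a surviving neighbor within distance $2d_2^j(\ell)$ of it. Hence $d_1^{j+1}(\ell)\le3d_2^j(\ell)$. Also $d_2^{j+1}\ge d_2^j$. For $j<J$, consider the probability vector $h^j_{uu'}(\ell)=\psi^j_u(\ell)\psi^{j+1}_{u'}(\ell)$ on $A_j\times A_{j+1}$. By Lemma~\ref{lem:pou}, it is $b^2$-sparse and satisfies
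\begin{equation}\label{eq:h}
h^j_{uu'}(\ell)>0\ \Longrightarrow\ d(u,u')\le8d_2^j(\ell),\qquad\qquad\|h^j(\ell)-h^j(\ell')\|_1\le128b^2\,\frac{d(\ell,\ell')}{d_2^j(\ell)}.
\end{equation}

\emph{The encoding.} For each line $u\in A_0$ choose a representative $i(u)\in U$ with $\ell_{i(u)}=u$. For $u\ne u'$ fix an orthonormal basis of $u+u'$. The columns are indexed by $\alpha=(j,u,u',o)$, where $u\in A_j$ and $u'\in A_{j+1}$ are distinct and $o$ belongs to this basis. Let $y_\alpha$ be the unique vector supported on the representatives of $u$ and $u'$ with $G^{1/2}y_\alpha=o$. Put
\[
\Phi_{i\alpha}=h^j_{uu'}(\ell_i)\,\big\langle o,(\Pi_u-\Pi_{u'})x_i\big\rangle,
\]
and discard the indices whose column of $\Phi$ is zero. Each row has at most $2Jb^2$ nonzero entries, which proves (i).

Let $p_u(i)$ be the multiple of $e_{i(u)}$ with $G^{1/2}p_u(i)=\Pi_ux_i$, and let $p_{\mathbf0}(i)=0$. Summing first over $o$ and then telescoping in $j$, we get
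\[
Y\Phi^\top e_i=\sum_{j<J}\sum_{u,u'}h^j_{uu'}(\ell_i)\big(p_u(i)-p_{u'}(i)\big)=\sum_u\psi_u^0(\ell_i)\,p_u(i).
\]
For $i\in U$ the right side is $p_{\ell_i}(i)$, and $G^{1/2}p_{\ell_i}(i)=x_i$. This proves (ii).

\emph{The Lipschitz bound.} Let $v=ae_i-a'e_{i'}$. Put $x=ax_i$, $x'=a'x_{i'}$, $\ell=\ell_i$ and $\ell'=\ell_{i'}$, so that $\|v\|_G=\|x-x'\|$. The entries of $\Phi^\top v$ belonging to $(j,u,u')$ are the at most two coordinates of
\[
(\Pi_u-\Pi_{u'})\Big[\big(h^j_{uu'}(\ell)-h^j_{uu'}(\ell')\big)x+h^j_{uu'}(\ell')(x-x')\Big].
\]
Fix $j$, and sum the norms of these vectors over the pairs with $h^j_{uu'}(\ell)\ge h^j_{uu'}(\ell')$. By \eqref{eq:h} and \eqref{eq:sine}, the sum is at most
\[
1024b^2d(\ell,\ell')\|x\|+\|x-x'\|\le1025b^2\|v\|_G.
\]
The remaining pairs obey the same bound, with the roles of $x$ and $x'$ exchanged. Summing over $j$ proves (iii). Finally, if $M=\sum_ev_ev_e^\top$, then $\tr(\Phi^\top M\Phi)=\sum_e\|\Phi^\top v_e\|_2^2\le k_0^2\sum_e\|v_e\|_G^2$, which is \eqref{eq:total}.
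\end{proof}

\subsection{A code for a known model}

We pass from the average bound \eqref{eq:total} to a bound on every column by matrix multiplicative weights~\cite{AK}.

\begin{lem}\label{lem:frame}
There is $k_1=\Oh(k_0^4\log n)$ such that, given $B\in\cW$, we can efficiently find a $k_1$-code $(F,\wt F)$ with
\[
\|f_\alpha\|_B=1\text{ for all }\alpha,\qquad FF^\top\preceq2k_1B^{-1},\qquad\wt F\wt F^\top\preceq B.
\]
\end{lem}

\begin{proof}
Let $\rho\succ0$ have trace $1$. Apply Lemma~\ref{lem:code} with $G=B^{-1/2}\rho B^{-1/2}$ and $U=[n]$. Then $Y\Phi^\top=I$ and $\sum_\alpha\|\phi_\alpha\|_B^2\le k_0^2$. Let $\bar\Phi$ have columns $\bar\phi_\alpha=\phi_\alpha/\|\phi_\alpha\|_B$. Two applications of Cauchy--Schwarz give
\[
1=\tr(BG)=\sum_\alpha\phi_\alpha^\top BGy_\alpha\le\sum_\alpha\|B\phi_\alpha\|_G\le k_0\Big(\sum_\alpha\|B\bar\phi_\alpha\|_G^2\Big)^{1/2}.
\]
So the matrix $A=B^{1/2}\bar\Phi\bar\Phi^\top B^{1/2}/(2k_0)$ has $\tr(\rho A)\ge1/(2k_0^3)$. By Lemma~\ref{lem:overlap}, $0\preceq A\preceq I$.

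Generate $A_1,A_2,\dots$ in this way, using at step $j$ the matrix $\rho_j$ proportional to $\exp(-\sum_{i<j}A_i)$. By the Golden--Thompson inequality and $e^{-A_j}\preceq I-A_j/2$, each step multiplies $\tr\exp(-\sum_iA_i)$ by at most $1-1/(4k_0^3)$. After $\lceil8k_0^3\log n\rceil$ steps this trace is at most $1/n$, so $\sum_iA_i\succeq I$.

Let $F$ collect the columns of all the matrices $\bar\Phi$. Then $F$ is $k_1$-row-sparse and $FF^\top\succeq B^{-1}$. The upper bound on $FF^\top$ follows from Lemma~\ref{lem:overlap}. Put $\wt F=(FF^\top)^{-1}F$. Then $F\wt F^\top=I$ and $\wt F\wt F^\top=(FF^\top)^{-1}\preceq B$.
\end{proof}

\section{Proofs of distribution learning results}\label{sec:learning}

Let $P=N(0,\Sigma)$ and $\Theta=\Sigma^{-1}$; general means are treated in Section~\ref{sec:mean}. Put $k=k_0+k_1$.

Consider the event that, in every round of Algorithm~\ref{alg:main}, the conclusion of Fact~\ref{fact:conc} holds with $\zeta=\tau/16$ in the following cases:
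\begin{itemize}
\item for $S_1$, on the span of each $\wt f_\alpha$;
\item for $S_2$, on the span of each pair $T^\top e_i,T^\top e_j$;
\item for $S_3$, on the span of each pair $z_\alpha,z_\beta$.
\end{itemize}
Here $\zeta\le1/2$ because $m\ge\Lambda$. There are $\Oh(n^2k^2t_*)$ subspaces, and each is determined before its batch is used. So for large $c_1$ the event has probability at least $1-\delta$. We assume from now on that it holds. The rest of the argument is deterministic, and therefore applies to all competitors $M\in\cW$ at once.

\subsection{From an estimate to a code}

\begin{lem}\label{lem:recode}
In every round $t$, the pair $(R,Z)$ is a $k$-code, and $\|z_\alpha\|_\Sigma^2\le16$ for all $\alpha$. Moreover, for every $M\in\cW$,
\[
\exc_M(R)\le\Oh(k^4)\big(\Gamma_{t-1}+\D(\Theta\|M)\big),
\]
where $\Gamma_0:=n$ and $\Gamma_t:=\D(\Theta\|M_t)+\D(M_t\|M)$ for $t\ge1$.
\end{lem}

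\begin{proof}
For every $2$-sparse $v$ we have
\begin{equation}\label{eq:pairs}
\tfrac12\|T^\top v\|_\Sigma^2\le\|v\|_G^2\le2\|T^\top v\|_\Sigma^2.
\end{equation}
Thus $T^\top$ annihilates the vectors in Lemma~\ref{lem:code}(ii), which means that $\Phi Y^\top T=T$. Hence $RZ^\top=F_{H^c}\wt F_{H^c}^\top+T=I$. The variance bound follows from \eqref{eq:pairs} for the columns $T^\top y_\alpha$, and from the definition of $H$ for the others.

Let $X\sim P$. By \eqref{eq:total}, and \eqref{eq:pairs} applied to the vectors $v_e$ of $M$,
\begin{equation}\label{eq:excess}
\exc_M(R)\le\exc_M(F)+\tr(\Phi^\top M\Phi)\le\exc_M(F)+2k_0^2\,\E\|TX\|_M^2.
\end{equation}
In the first round, Fact~\ref{fact:kl}(iii) gives $\E\|X\|_M^2\le2n+16\D(\Theta\|M)$, and we are done. For $t\ge2$ write
\[
B=M_{t-1},\qquad d_1=\D(\Theta\|B),\qquad d_2=\D(B\|M),\qquad d_3=\D(\Theta\|M).
\]

\emph{Few features have large variance.} Every $\alpha\in H$ has $\|\wt f_\alpha\|_\Sigma^2\ge4$. Since $\wt F_H\wt F_H^\top\preceq B$, Fact~\ref{fact:kl}(iii) gives $4|H|\le2|H|+16d_1$. So $|H|\le8d_1$.

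\emph{The excess of $F$ is small.} Let $J=\{\alpha:\|f_\alpha\|_M^2>4\}$. Fact~\ref{fact:kl}(ii), with $W=F_JF_J^\top\preceq2kB^{-1}$, gives $\exc_M(F)\le2|J|+32kd_2$. Since $4|J|\le\exc_M(F)$, we get $\exc_M(F)\le64kd_2$.

\emph{The remainder has small energy.} Let $\Pi$ be the projection onto the range of $F_H$ that is orthogonal for $\|\cdot\|_M$. Its rank is at most $|H|$. Put $\xi=\wt F^\top X$ and $J'=J\setminus H$, and let $L$ be the complement of $H\cup J$. Since $X=F\xi$ and $TX=F_H\xi_H$,
\[
TX=\Pi TX=\Pi X-\Pi F_{J'}\xi_{J'}-\Pi F_L\xi_L.
\]
We bound the three terms in turn.
\begin{enumerate}
\item Since $\Pi^\top M\Pi\preceq M$, Fact~\ref{fact:kl}(iii) gives $\E\|\Pi X\|_M^2\le2|H|+16d_3$.
\item The features in $J'$ have variance at most $16$. By Lemma~\ref{lem:overlap},
\[
\E\|\Pi F_{J'}\xi_{J'}\|_M^2\le2k\sum_{\alpha\in J'}\|f_\alpha\|_M^2\,\E\xi_\alpha^2\le32k\exc_M(F).
\]
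\item Lemma~\ref{lem:overlap} gives $F_L^\top MF_L\preceq8kI$. So $A=\Pi F_L\wt F_L^\top$ satisfies $A^\top MA\preceq8k\wt F_L\wt F_L^\top\preceq8kB$, and its rank is at most $|H|$. Fact~\ref{fact:kl}(iii) gives
\[
\E\|\Pi F_L\xi_L\|_M^2=\tr(\Sigma A^\top MA)\le8k(2|H|+16d_1).
\]
\end{enumerate}
Altogether $\E\|TX\|_M^2=\Oh(k^2)(d_1+d_2+d_3)$. Substituting into \eqref{eq:excess} proves the lemma.
\end{proof}

\subsection{From a code to an estimate}

Since $R$ has rank $n$, the penalty in Algorithm~\ref{alg:main} is a norm, so the minimizer $M_t$ exists. We start from its first-order condition, as is usual for sharp oracle inequalities~\cite{KLT}.

\begin{lem}\label{lem:fit}
Let $M\in\cW$ have $s$ edges. In round $t$, put $E=\exc_M(R)$ and $d=\D(M_t\|M)$. Then
\[
\Gamma_t\le\D(\Theta\|M)+\Oh(k^2\tau)\Big(\sqrt{(n+s)(E+d)}+E+d\Big).
\]
\end{lem}

\begin{proof}
Put $\Delta=M_t-M$, $\Omega=R^\top MR$ and $\wh\Omega=R^\top M_tR$. The objective does not decrease along the segment from $M_t$ to $M$, and the penalty is convex. Hence
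\[
\tr\big((S_3-M_t^{-1})\Delta\big)\le2\tau\big(\|\Omega\|_1-\|\wh\Omega\|_1\big).
\]
By Lemma~\ref{lem:recode}, $RZ^\top=I$ and $\|Z^\top(\Sigma-S_3)Z\|_\infty\le\tau$. So $\tr((\Sigma-S_3)\Delta)\le\tau\|\wh\Omega-\Omega\|_1$. Expanding the definition of $\D$ gives
\[
\tr\big((\Sigma-M_t^{-1})\Delta\big)=2\big(\Gamma_t-\D(\Theta\|M)\big).
\]
All reals $x,y$ satisfy $|y-x|+2(|x|-|y|)\le3\min\{|x|,|y-x|\}$. Combining these facts,
\begin{equation}\label{eq:min}
\Gamma_t-\D(\Theta\|M)\le\frac{3\tau}2\sum_{\alpha,\beta}\min\big\{|\Omega_{\alpha\beta}|,\ |\wh\Omega_{\alpha\beta}-\Omega_{\alpha\beta}|\big\}.
\end{equation}
Define
\[
K_1=\{\alpha:\Omega_{\alpha\alpha}>4\},\qquad K_2=\{\alpha:\Omega_{\alpha\alpha}\le4,\ \wh\Omega_{\alpha\alpha}>16\},
\]
and let $L$ be the set of remaining indices.

\emph{The set $K_2$ is small.} Diagonalize $M$ and $M_t$ simultaneously. By Fact~\ref{fact:kl}(i), we can write $M_t=M'+M''$, where $0\preceq M'\preceq2M$, and $M''\succeq0$ has rank at most $16d$. Let $V$ consist of the columns of $R_{K_2}$, rescaled to have $M_t$-energy $1$. Each has $M$-energy at most $1/4$, so the diagonal entries of $V^\top M''V$ are at least $1/2$. On the other hand, Lemma~\ref{lem:overlap} applies to $M_t\in\cW$ and gives $V^\top M''V\preceq V^\top M_tV\preceq2kI$. The trace is at most the rank times the operator norm, so $|K_2|\le64kd$.

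\emph{Entries outside $L\times L$.} We now have $\sum_{\alpha\notin L}\Omega_{\alpha\alpha}\le E+256kd$ and $\tr\Omega\le4nk+E$. Apply Lemma~\ref{lem:overlap} with $a$ the indicator of $K_1\cup K_2$ and $b$ the all-ones vector. The sum of $|\Omega_{\alpha\beta}|$ outside $L\times L$ is at most
\[
4k\sqrt{(E+256kd)(4nk+E)}=\Oh(k^2)\big(\sqrt{n(E+d)}+E+d\big).
\]

\emph{Entries inside $L\times L$.} Let $W=M+M_t\in\cW$. Lemma~\ref{lem:overlap} gives $R_L^\top WR_L\preceq40kI$. By Fact~\ref{fact:kl}(i),
\[
\|R_L^\top\Delta R_L\|_F\le40k\,\|W^{-1/2}\Delta W^{-1/2}\|_F\le80k\sqrt d.
\]
Only nonzero entries of $\Omega$ contribute to \eqref{eq:min}, and there are at most $k^2(n+2s)$ of them. By Cauchy--Schwarz, the block $L\times L$ contributes at most $80k^2\sqrt{(n+2s)d}$ to the sum.
\end{proof}

\subsection{Learning walk-summable distributions: non-realizable case}

\begin{proof}[Proof of Theorem~\ref{theo:main} for zero-mean $P$]
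Let $Q$ have precision matrix $M\in\cW$. Put $q=n+s(Q)$ and $D=\D(\Theta\|M)\le\kl(P\|Q)$. Lemmas~\ref{lem:recode} and~\ref{lem:fit} give, for some $\eta=\Oh(k^6\tau)$,
\[
\Gamma_t\le D+\eta\big(\sqrt{qw_t}+w_t\big),\qquad\text{where }w_t=\Gamma_t+\Gamma_{t-1}+D.
\]
Since $k$ is polylogarithmic in $n$, we can choose $c$ so that $\eta\le\frac1{20}\sqrt{\Lambda/m}\le\gamma/20$. Then
\[
\eta\sqrt{qw_t}\le\frac\gamma{20}w_t+b,\qquad\text{where }b=\frac{5\eta^2q}{\gamma}\le\frac{\Lambda q}{80\gamma m}.
\]
With $a=\gamma/10$, we obtain $(1-a)\Gamma_t\le a\Gamma_{t-1}+(1+a)D+b$. This recursion has contraction factor $a/(1-a)\le1/9$ and fixed point $((1+a)D+b)/(1-2a)$. Since $\Gamma_0=n$ and $9^{-t_*}\le1/m$,
\begin{equation}\label{eq:final}
\D(\Theta\|M_{t_*})+\D(M_{t_*}\|M)\le\frac{(1+a)D+b}{1-2a}+\frac nm\le\Big(1+\frac\gamma2\Big)D+\frac{\Lambda q}{8\gamma m}.
\end{equation}

It remains to check that the convex program can be solved efficiently. Write its variable as $\sum_{i<j}V_{ij}A_{ij}V_{ij}^\top$. Here $A_{ij}\succeq0$ is $2\times2$, and the columns of $V_{ij}$ form a basis of $\operatorname{span}(e_i,e_j)$ that is orthonormal for $RR^\top$. The minimizer is stationary under scaling, so $\sum\tr A_{ij}=\tr(R^\top M_tR)\le n/(2\tau)$. Adding positive semi-definite matrices of norm at most $\beta$ to the blocks raises the objective by at most $\beta\operatorname{poly}(n)$. Thus the $m^{-2}$-optimal points contain a ball of inverse polynomial radius, inside a ball of polynomial radius. The ellipsoid method finds such a point $M_t'$ in polynomial time.

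The first-order condition gives $2\D(M_t\|M_t')\le m^{-2}$. So $M_t'$ is within a spectral factor $1\pm\Oh(1/m)$ of $M_t$. Using it in place of $M_t$ changes $\Gamma_t$ by $\Oh((n+\Gamma_t)/m)$. The recursion absorbs this change after an increase in $c$.
\end{proof}

\subsection{Transfer to the non-zero mean case}\label{sec:mean}

Let $P=N(\mu,\Sigma)$. From two thirds of the samples form the differences $(X-X')/\sqrt2\sim N(0,\Sigma)$, and use them to compute a precision matrix $\wh M$. Let $\wh\mu$ be the mean of the remaining third. Then
\[
\kl\big(P\,\|\,N(\wh\mu,\wh M^{-1})\big)=\D(\Theta\|\wh M)+\tfrac12\|\wh\mu-\mu\|_{\wh M}^2.
\]
By Gaussian concentration, with probability $1-\delta$ the last term is $\Oh(\log(1/\delta)/m)\tr(\wh M\Sigma)$. Fact~\ref{fact:kl}(iii) gives $\tr(\wh M\Sigma)\le2n+16\D(\Theta\|\wh M)$. Since $\gamma\ge\Lambda/m$, the slack in \eqref{eq:final} absorbs this term, after halving $\delta$ and increasing $c$. This completes the proofs of Theorem~\ref{theo:main} and Corollary~\ref{coro:real}.

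\subsection{Realizable learning lower bound}

\begin{proof}[Proof of Observation~\ref{obs:lb}]
Let $q=n+s$. For $\omega\in\{0,1\}^q$, let $A_\omega$ be the symmetric matrix carrying the bits of $\omega$ on the diagonal and on the edges. Put $\Theta_\omega=I-\sqrt{C\eps/q}\,A_\omega$, where $C$ is a large constant. For small $\eps$ we have $\|\Theta_\omega-I\|_F\le1/4$, so these are attractive models. In this neighborhood of $I$, both the KL divergence and the squared Hellinger distance between two models are within constant factors of $\|\Theta_\omega-\Theta_{\omega'}\|_F^2$.

The Gilbert--Varshamov bound gives $2^{\Omega(q)}$ strings at pairwise distance at least $q/4$. For large $C$, the corresponding models are at pairwise Hellinger distance more than $2\sqrt\eps$. Squared Hellinger distance is at most KL divergence, so an estimate with KL error $\eps$ identifies the string. All pairwise KL divergences are $\Oh(\eps)$, and Fano's inequality gives $m=\Omega(q/\eps)$.
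\end{proof}

\section{Proofs of structure learning results}\label{sec:structure}

\subsection{A code with local features}

For $B\in\cW$ define
\[
\|z\|_{\loc}=\inf\Big\{\sum_j\|v_j\|_{B^{-1}}:\ z=\sum_jv_j,\ \text{each }v_j\text{ is $2$-sparse}\Big\}\ \ge\ \|z\|_{B^{-1}}.
\]
For a symmetric matrix $\Delta$, put $\|\Delta\|_{(B)}=\|B^{-1/2}\Delta B^{-1/2}\|_F$.

\begin{lem}\label{lem:localcode}
There is an integer $\chi=n^{o(1)}$ such that, given $B\in\cW$, we can efficiently find a $\chi$-code $(R,Z)$ with the following properties. Every $z_\alpha$ is $\chi$-sparse and has $\|z_\alpha\|_{\loc}\le\chi$. Moreover, $\|R^\top\Delta R\|_F\le\chi\|\Delta\|_{(B)}$ for every symmetric $\Delta$.
\end{lem}

\begin{proof}
Let $w=\exp(\sqrt{\log n\log\log n})$ and $X\sim N(0,B^{-1})$. We construct sets $[n]=U_0\supseteq U_1\supseteq\cdots$ as follows.

Given $U_j\ne\emptyset$, let $G_j$ be the covariance of $\E[X\mid X_{U_j}]$. Then $G_j\preceq B^{-1}$, the two matrices agree on $U_j\times U_j$, and $\tr(BG_j)=|U_j|$. Apply Lemma~\ref{lem:code} to $G_j$ and $U_j$. No nonzero vector supported in $U_j$ lies in the kernel of $G_j$, so $Y\Phi^\top e_i=e_i$ for $i\in U_j$.

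Call an index $\alpha$ \emph{light} if $\|\phi_\alpha\|_B^2\le2wk_0^2$, and \emph{heavy} otherwise. By \eqref{eq:total}, at most $|U_j|/(2w)$ indices are heavy. Let $U_{j+1}$ be the union of the supports of the heavy $y_\alpha$, and put
\[
T_j=\sum_{\alpha\text{ light}}y_\alpha\phi_\alpha^\top.
\]
Then $|U_{j+1}|\le|U_j|/w$, and $I-T_j$ maps vectors supported in $U_j$ to vectors supported in $U_{j+1}$. By Lemma~\ref{lem:code}(i) and (iii), for every vector in $\R^n$, the map $I-T_j$ multiplies its sparsity by at most $1+2k_0$ and its norm $\|\cdot\|_{\loc}$ by at most $1+k_0$.

We reach $U_J=\emptyset$ for some $J\le1+\log n/\log w$. Put $A_j=(I-T_{J-1})\cdots(I-T_j)$ and $A_J=I$. Then $A_0=0$ and $A_{j+1}-A_j=A_{j+1}T_j$. Therefore
\[
I=\sum_{j<J}A_{j+1}T_j=\sum_{j<J}\ \sum_{\alpha\text{ light at level }j}(A_{j+1}y_\alpha)\,\phi_\alpha^\top.
\]
Take $r_\alpha=\phi_\alpha$ and $z_\alpha=A_{j+1}y_\alpha$, so that $ZR^\top=I$. The sparsity and the local norm of $z_\alpha$ are at most $2(1+2k_0)^J=n^{o(1)}$. The matrix $R$ is $Jk_0$-row-sparse. Lemma~\ref{lem:overlap} then gives $\|B^{1/2}R\|_{\mathrm{op}}^2\le4Jwk_0^3=n^{o(1)}$, which implies the last claim.
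\end{proof}

\subsection{Learning an approximate graph}

\begin{proof}[Proof of Theorem~\ref{theo:structure}]
The mean is handled as in Section~\ref{sec:mean}, so let $P=N(0,\Theta^{-1})$. Put $\eta=\sqrt\eps/12$. By \eqref{eq:final} with $M=\Theta$, we can use $\tOh((n+s)/\eps)$ samples to find $B\in\cW$ with
\[
\D(\Theta\|B)+\D(B\|\Theta)\le\eta^2/8.
\]
By \eqref{eq:kl}, $B/2\preceq\Theta\preceq2B$ and $\|\Theta-B\|_{(B)}\le\eta$.

Let $(R,Z)$ be the code of Lemma~\ref{lem:localcode} for $B$. The unknown matrix $\Omega=R^\top\Theta R$ has at most $q=\chi^2(n+2s)$ nonzero entries, and $\|R^\top BR-\Omega\|_F\le\chi\eta$. Obtain $\wt\Omega$ by keeping the $q$ entries of $R^\top BR$ of largest absolute value. This is a best $q$-sparse approximation of $R^\top BR$, so $\|\wt\Omega-\Omega\|_F\le2\chi\eta$. Hence $\|\wt\Omega-\Omega\|_1\le\rho:=2\chi\eta\sqrt{2q}$.

It follows that $\Theta=Z\Omega Z^\top$ lies in the known polytope
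\[
\mathcal K=\big\{\operatorname{sym}\big(Z(\wt\Omega+V)Z^\top\big):\ \|V\|_1\le\rho\big\},\qquad\text{where }\operatorname{sym}(A)=(A+A^\top)/2.
\]
Since $\|z_\alpha\|_{B^{-1}}\le\chi$, its diameter in $\|\cdot\|_{(B)}$ is at most $2\rho\chi^2$.

Minimize $\|M-B\|_{(B)}^2$ over $\mathcal K$ by the Frank--Wolfe method, starting from $V=0$. Each step adds at most one nonzero entry to $V$. After $t\ge1$ steps, the objective is within $4\operatorname{diam}(\mathcal K)^2/(t+2)$ of its minimum~\cite[Theorem 1]{Jag}. So after $t=\Oh(\chi^6q)$ steps we have a matrix $M$ with $\|M-B\|_{(B)}^2\le2\eta^2$. The columns of $Z$ are $\chi$-sparse, so $M$ has at most $2\chi^2(q+t)=(n+s)n^{o(1)}$ nonzero entries.

Finally, $\|M-\Theta\|_{(\Theta)}\le2\|M-\Theta\|_{(B)}\le6\eta\le1/2$. Thus $M\succ0$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we get $\D(\Theta\|M)\le18\eta^2=\eps/8$.
\end{proof}

\subsection{From four-variable marginals to the whole distribution}

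\begin{proof}[Proof of Theorem~\ref{theo:local}]
Let $\Theta=\Sigma^{-1}$ and $M$ be the precision matrices of $P$ and $Q$. Put $\Delta=M-\Theta$, $x=\|\Delta\|_{(\Theta)}$ and $\theta=\max_{|A|\le4}\kl(P_A\|Q_A)$. We may assume $\theta<1/16$.

Any two $2$-sparse vectors $v,v'$ are supported on a common set of at most four coordinates. Applying \eqref{eq:kl} to that marginal gives
\[
|v^\top(\Sigma-M^{-1})v'|\le\Oh(\sqrt\theta)\,\|v\|_\Sigma\|v'\|_\Sigma.
\]
Let $(R,Z)$ be the code of Lemma~\ref{lem:localcode} for $B=\Theta$. By bilinearity, $\|Z^\top(\Sigma-M^{-1})Z\|_\infty=\Oh(\chi^2\sqrt\theta)$. The matrix $R^\top\Delta R$ has at most $\chi^2(n+4s)$ nonzero entries, so $\|R^\top\Delta R\|_1\le\chi^2\sqrt{n+4s}\,x$. Together with \eqref{eq:kl}, this gives
\[
\frac{x^2}{4(1+x)}\le\kl(P\|Q)\le\kl(P\|Q)+\kl(Q\|P)=\frac12\tr\big((\Sigma-M^{-1})\Delta\big)\le ax,
\]
where $a=\Oh(\chi^4\sqrt{(n+s)\theta})$. If $a\le1/8$, then $x\le8a$ and so $\kl(P\|Q)\le8a^2$. Otherwise $1\le64a^2$. The claimed bound holds in both cases.
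\end{proof}

\section{Conclusion}

The assumption-free, nearly linear sample complexity of Gaussian trees extends to walk-summable models on every graph. It is attained in polynomial time, and the guarantee degrades gracefully when the model is misspecified. Three questions remain open. The first is whether a simpler algorithm can reduce our polylogarithmic factor to $\Oh(\log n)$. The second is whether the factor $n^{o(1)}$ in Theorems~\ref{theo:structure} and~\ref{theo:local} can be made polylogarithmic. The third is whether the same rate is efficiently attainable when the precision matrix is a sum of squares of linear forms in three variables. This case includes Gaussian Bayesian networks of in-degree two, and our encoding, which controls only pairs of variables, does not cover it.

\end{document}
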